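# A Short Proof That Uniform Convergence Implies Uniform Learnability Under a Fixed Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—Vidyasagar and Kulkarni proved that, under a fixed distribution, probably uniformly approximately correct (PUAC) learnability, minimal empirical risk (MER) learnability, and the shrinking width property coincide, and that all three hold whenever empirical means converge uniformly. This paper gives a short, self-contained proof of their theorem. The equivalence is elementary and is only condensed here. The difficulty lies in the last implication, which is customarily obtained from an entropy criterion, or by symmetrization, contraction, and desymmetrization. These tools are replaced by one explicit order-preserving operator, applied to both sides of an inequality one variable at a time. The proof uses only Fubini's theorem and Markov's inequality, and it needs no assumption on the measurability of suprema.**

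***Index Terms*—Fixed distribution, order-preserving operators, PUAC learning, uniform convergence.**

## I. Introduction

SUPPOSE that a random sample reveals the mean of every function in a class, with uniformly small error. It is a basic fact of learning theory that the values of a function on such a sample then reveal the function itself. For a fixed distribution, a strong form of this fact was given by Vidyasagar and Kulkarni [17]. Their main theorem has two parts. The first [17, Theorem 4] identifies three notions of uniform learnability with one another. The second [17, Theorem 5] derives them from the uniform convergence of empirical means (UCEM), and also covers algorithms that fit the data only approximately.

The first part, one implication of which is due to Hammer [5], comes down to the triangle inequality. The second part faces a real obstacle. The hypothesis controls averages of $f-g$, in which positive and negative values may cancel, whereas learning concerns averages of $|f-g|$.

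In [17], this obstacle is overcome by quoting a theorem of Vapnik and Chervonenkis [15], which rests on their characterization of the UCEM property by random covering numbers. More general preservation theorems, also based on covering numbers, appear in [14] and [16]. Classes that satisfy no measurability condition are treated by the theory of stable sets [3], [11]. For concept classes, the same passage to symmetric differences occurs in the recent paper [6]. The shortest earlier argument known to us combines the symmetrization inequalities [4], [13] with the contraction principle of Ledoux and Talagrand [7].

The aim of this paper is to remove the cancellation directly. We write the UCEM hypothesis as an inequality between functions of $m$ variables, and apply the operator

$$Tu=\tfrac12\big[\min(u,Eu)+E\max(u,Eu)\big]$$

in each variable. One side becomes the quantity to be estimated, and the other side keeps its expected value.

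Section II states the theorem and recalls the standard proof. Section III proves the equivalence, for which no new idea is claimed. Section IV contains the new argument and completes the proof. Section V, which is not needed for the theorem, shows that the same method yields the preservation results used in [17]. Section VI concludes.

## II. Problem Statement and Known Results

### A. Notions of Learnability

The definitions are those of [17]. Let $(X,\mathcal S,P)$ be a probability space, and let $\mathcal F$ be a nonempty family of measurable functions from $X$ into $[0,1]$. The symbol $E$ denotes integration with respect to $P$ or $P^m$, as appropriate. For a multisample $\mathbf x\in X^m$, put

$$\hat E(u;\mathbf x):=\frac1m\sum_{i=1}^m u(x_i),\qquad d_P(f,g):=E|f-g|,\qquad \hat d(f,g;\mathbf x):=\hat E(|f-g|;\mathbf x).$$

Write $u^+:=\max(u,0)$ and $u^-:=\max(-u,0)$. If a subset of $X^m$ is not measurable, its probability means its outer probability.

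An *algorithm* is a sequence of maps $A_m:(X\times[0,1])^m\to\mathcal F$. Its output on the data $(x_i,f(x_i))_{i\le m}$ is denoted by $h_m(f;\mathbf x)$. Its true and empirical errors are

$$e_m(f;\mathbf x):=d_P[f,h_m(f;\mathbf x)],\qquad \hat e_m(f;\mathbf x):=\hat d[f,h_m(f;\mathbf x);\mathbf x].$$

In Definitions 1–3, each limit is taken as $m\to\infty$ and is required for every $\epsilon>0$.

*Definition 1:* An algorithm is

- *probably approximately correct (PAC)* if $\sup_f P^m\{e_m(f;\mathbf x)>\epsilon\}\to0$;
- *PUAC* if $P^m\{\sup_f e_m(f;\mathbf x)>\epsilon\}\to0$;
- *consistent* if $\hat e_m(f;\mathbf x)=0$ for all $m$, $f$, and $\mathbf x$;
- *asymptotically consistent* if $\sup_f P^m\{\hat e_m(f;\mathbf x)>\epsilon\}\to0$;
- *asymptotically uniformly consistent* if $P^m\{\sup_f \hat e_m(f;\mathbf x)>\epsilon\}\to0$.

*Definition 2:* The family $\mathcal F$ is *PUAC learnable* if some algorithm is PUAC, and *MER learnable* if all consistent algorithms are PUAC. It has the *shrinking width property* if $P^m\{\phi_m>\epsilon\}\to0$, where

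$$\phi_m(\mathbf x):=\sup\{d_P(f,g): f,g\in\mathcal F,\ \hat d(f,g;\mathbf x)=0\}.$$

For concept classes, the first and third of these notions appear under other names in [1].

### B. Uniform Convergence

*Definition 3:* A family $\mathcal V$ of measurable functions from $X$ into $[-1,1]$ has the *UCEM property* if $P^m\{D_m>\epsilon\}\to0$, where

$$D_m(\mathbf x):=\sup_{v\in\mathcal V}|\hat E(v;\mathbf x)-Ev|.$$

Let $\delta_m(\mathcal V)$ be the infimum of $EZ$ over all bounded measurable $Z$ with $Z\ge D_m$ everywhere. It is attained by the pointwise infimum of a minimizing sequence, and it equals $ED_m$ if $D_m$ is measurable. The UCEM property is equivalent to

$$\delta_m(\mathcal V)\to0. \tag{1}$$

Indeed, Markov's inequality gives $P^m\{D_m>\epsilon\}\le\delta_m(\mathcal V)/\epsilon$. Conversely, $D_m\le\epsilon+2I_B$ for every measurable $B\supseteq\{D_m>\epsilon\}$.

### C. The Theorem and Its Standard Proof

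*Theorem 1 [17, Theorems 4 and 5]:*

a) For every family $\mathcal F$, the shrinking width property, MER learnability, and PUAC learnability are equivalent.

b) If $\mathcal F$ has the UCEM property, then it has all three properties in a). Moreover, all asymptotically consistent algorithms are PAC, and all asymptotically uniformly consistent algorithms are PUAC.

For comparison, we recall the standard route to b). It is not used below. Let $v$ range over the differences $f-g$, let $\sigma_1,\dots,\sigma_m$ be independent random signs, and assume suitable measurability. Averaging over both the sample and the signs, one obtains

$$
\begin{aligned}
E\sup_{f,g}|\hat d-d_P|
&\le 2E\sup_v\Big|\frac1m\sum_i\sigma_i|v(x_i)|\Big|\\
&\le 4E\sup_v\Big|\frac1m\sum_i\sigma_i v(x_i)\Big|
\le 16\,\delta_m(\mathcal F)+\frac4{\sqrt m}.
\end{aligned}\tag{2}
$$

Each step needs its own proof. The first and third use an independent second sample [13, Lemmas 2.3.1 and 2.3.6], and the third also uses an estimate for a sum of signs. The second is the contraction principle [7, Theorem 4.12]. The short proofs of contraction proceed by induction on the coordinates, comparing two near-maximizers at each stage [8], [9].

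## III. Equivalence of the Three Properties

The argument of this section is that of [5] and [17], reduced to one pointwise inequality. In information-based complexity, this is the familiar comparison between the radius and the diameter of information [12].

*Proof of Theorem 1a):* For an algorithm $A$, put $b_m^A(\mathbf x):=\sup_f e_m(f;\mathbf x)$. If $C$ is a consistent algorithm and $A$ is any algorithm, then

$$b_m^C\le\phi_m\le2b_m^A. \tag{3}$$

The left inequality holds because the output of $C$ agrees with the target on the sample. The right one holds because two targets that agree on the sample receive the same output from $A$, and both lie within $b_m^A$ of that output.

By (3), PUAC learnability implies shrinking width, which implies MER learnability. Finally, a consistent algorithm exists: by the axiom of choice, assign to each data set a member of $\mathcal F$ that fits it, or an arbitrary member if none does. Hence MER learnability implies PUAC learnability. ■

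## IV. From Uniform Convergence to Learnability

### A. An Order-Preserving Operator

For a bounded measurable function $u$ on $X$, define

$$(Tu)(x):=\tfrac12\big[\min(u(x),Eu)+E\max(u,Eu)\big].$$

This operator has three properties:

- P1) If $u\le v$ everywhere, then $Tu\le Tv$ everywhere.
- P2) $T(u+c)=Tu+c$ for every constant $c$.
- P3) $E(Tu)=Eu$.

The first two are inherited from $\min$, $\max$, and $E$. The third follows from $\min(a,b)+\max(a,b)=a+b$. Operators with such properties were studied in another context by Crandall and Tartar [2].

If $Eu=0$, then $Eu^+=\frac12E|u|$, and so

$$Tu=\tfrac14E|u|-\tfrac12u^-. \tag{4}$$

*Example 1:* Let $u=I_A-I_B$, where $A$ and $B$ are disjoint sets of equal probability. The empirical mean of $u$ is exactly right on a sample that misses both sets, however large they are. On the other hand, $Tu=\frac12[P(B)-I_B]$, and the empirical mean of this function does detect that $B$ has been missed.

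The next lemma transfers a bound on the empirical means of $u$ to those of $Tu$. The point is that the new bound does not depend on $u$.

*Lemma 1:* For every bounded measurable $Z$ on $X^m$, there is a bounded measurable $Z'$ on $X^m$ with $EZ'=EZ$ and with the following property. If $u$ is bounded and measurable, $Eu=0$, and $\hat E(u;\mathbf x)\le Z(\mathbf x)$ for all $\mathbf x$, then

$$E|u|\le2\hat E(u^-;\mathbf x)+4Z'(\mathbf x),\qquad\forall\,\mathbf x\in X^m. \tag{5}$$

*Proof:* Let $T_i$ denote $T$ acting in the variable $x_i$, with the other variables held fixed. By Fubini's theorem and P3), $T_i$ maps bounded measurable functions on $X^m$ to bounded measurable functions with the same expected value. Put $Z':=m^{-1}T_m\cdots T_1(mZ)$, so that $EZ'=EZ$.

Apply $T_1,\dots,T_m$ in turn to both sides of

$$u(x_1)+\cdots+u(x_m)\le mZ(\mathbf x).$$

By P1), the inequality is preserved. At the $i$th step, the left side is $u(x_i)$ plus terms that do not involve $x_i$. By P2), that step merely replaces $u(x_i)$ with $(Tu)(x_i)$. After $m$ steps we have $\hat E(Tu;\mathbf x)\le Z'(\mathbf x)$, which by (4) is (5). ■

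### B. True and Empirical Distances

*Lemma 2:* For each $m$, there is a measurable $W_m\ge0$ with $EW_m=10\,\delta_m(\mathcal F)$ such that

$$d_P(f,g)\le3\,\hat d(f,g;\mathbf x)+W_m(\mathbf x),\qquad\forall f,g\in\mathcal F,\ \forall\,\mathbf x\in X^m. \tag{6}$$

*Proof:* Choose a bounded measurable $Z\ge2D_m$ with $EZ=2\delta_m(\mathcal F)$. Take $Z'$ from Lemma 1, and put $W_m:=Z+4Z'$.

Since (6) is symmetric in $f$ and $g$, we may assume that $c:=Eg-Ef\ge0$. The function $u:=f-g+c$ satisfies

$$Eu=0,\qquad \hat E(u;\mathbf x)\le Z(\mathbf x)\ \ \forall\,\mathbf x,\qquad u^-\le|f-g|.$$

The middle inequality gives $c\le\hat d(f,g;\mathbf x)+Z(\mathbf x)$. Lemma 1 gives $E|u|\le2\hat d(f,g;\mathbf x)+4Z'(\mathbf x)$. Adding these two bounds proves (6), because $d_P(f,g)\le E|u|+c$. Taking $f=g$ in (6) shows that $W_m\ge0$. ■

### C. Completion of the Proof

*Proof of Theorem 1b):* By (6), for every algorithm and every target $f$,

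$$\{e_m(f;\mathbf x)>4\epsilon\}\subseteq\{\hat e_m(f;\mathbf x)>\epsilon\}\cup\{W_m>\epsilon\}.$$

The last set does not depend on $f$. By Markov's inequality its probability is at most $10\,\delta_m(\mathcal F)/\epsilon$, which tends to zero by (1).

Taking probabilities and then the supremum over $f$ shows that an asymptotically consistent algorithm is PAC. Taking the union over $f$ and then probabilities shows that an asymptotically uniformly consistent algorithm is PUAC. In particular, all consistent algorithms are PUAC. Thus $\mathcal F$ is MER learnable, and part a) gives the other two properties. ■

*Remarks:* Treating one coordinate at a time is an idea borrowed from the proofs of the contraction principle [7]–[9]. It is the only ingredient of (2) that remains. There is no second sample, there are no random signs, and no near-maximizers are selected. Since Fubini's theorem is applied to measurable majorants, the measurability of suprema plays no role.

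Inequality (6) is one-sided and carries the factor 3, which costs nothing in Theorem 1. That one-sided comparisons of this kind suffice for learning is well known; see, for example, [10].

## V. Uniform Convergence of Derived Families

The route (2) also shows that the functions $|f-g|$ themselves have the UCEM property. This is the result of [15] quoted in [17]. It follows from the present method once a parameter is inserted into $T$.

*Theorem 2 (cf. [14]–[16]):* If a family $\mathcal V$ of measurable functions from $X$ into $[-1,1]$ has the UCEM property, then so does $|\mathcal V|:=\{|v|:v\in\mathcal V\}$.

*Proof:* For real $\lambda$, define

$$T^\lambda u:=\tfrac12\big[\min(u+\lambda,Eu)+E\max(u+\lambda,Eu)-\lambda\big].$$

Properties P1)–P3) hold for the same reasons as before, and $T^\lambda0=0$. If $Eu=0$ and $w:=u+\lambda$, then $T^\lambda u=\frac12(Ew^--w^-)$. Since $|w|=w+2w^-$, it follows that

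$$|w|-E|w|=u-4T^\lambda u. \tag{7}$$

Choose a bounded measurable $Z\ge D_m$ with $EZ=\delta_m(\mathcal V)$, and put

$$U_\lambda:=m^{-1}T^\lambda_m\cdots T^\lambda_1(mZ),\qquad L_\lambda:=-m^{-1}T^\lambda_m\cdots T^\lambda_1(-mZ).$$

Both functions are measurable and nonnegative, with expected value $\delta_m(\mathcal V)$. For $v\in\mathcal V$ and $u:=v-Ev$, we have $-mZ\le\sum_iu(x_i)\le mZ$. Applying $T_1^\lambda,\dots,T_m^\lambda$ to all three members, as in Lemma 1, gives

$$-L_\lambda(\mathbf x)\le\hat E(T^\lambda u;\mathbf x)\le U_\lambda(\mathbf x). \tag{8}$$

Fix an integer $k\ge1$, and let $\Lambda:=\{j/k:j=-k,\dots,k\}$. If $\lambda\in\Lambda$ is nearest to $Ev$, then $w=u+\lambda$ differs from $v$ by at most $1/(2k)$. Hence (7) and (8) give

$$\big|\hat E(|v|;\mathbf x)-E|v|\big|\le\frac1k+Z(\mathbf x)+4\sum_{\lambda\in\Lambda}\big[U_\lambda(\mathbf x)+L_\lambda(\mathbf x)\big].$$

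The right side does not depend on $v$. Therefore

$$\delta_m(|\mathcal V|)\le\frac1k+(16k+9)\,\delta_m(\mathcal V).$$

Let $m\to\infty$ and then $k\to\infty$. ■

Taking $\mathcal V=\{f-g:f,g\in\mathcal F\}$ gives the result of [15] mentioned above.

Theorem 2 also yields [17, Theorem 7], which says that a fixed Boolean operation preserves the UCEM property of binary-valued families. The identity $\max(a,b)=\frac12(a+b+|a-b|)$ handles the pairwise unions of two such families, and $a\mapsto1-a$ handles complements. Every Boolean operation is a finite composition of these two, and the UCEM property passes to subfamilies. No estimate of a VC-dimension is required.

## VI. Conclusions

The main theorem of [17] has been proved in full from first principles. The equivalence of the three learnability properties is the known inequality (3). Their derivation from uniform convergence, which previously relied on empirical process theory, has been reduced to three immediate properties of the operator $T$. The proof also gives the explicit bound

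$$P^m\Big\{\sup_f e_m(f;\mathbf x)>\epsilon\Big\}\le\frac{10\,\delta_m(\mathcal F)}{\epsilon}$$

for every consistent algorithm. No attempt has been made to optimize the constants.

Independence of the samples is used only to ensure that each $T_i$ preserves expected values. Whether a similar operator can be constructed for dependent inputs has not been investigated here.
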